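# The Price of Accuracy in Thompson Sampling for High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling (TS) queries the maximizer of a Gaussian process posterior sample, and much recent work tries to compute this maximizer more accurately in high dimensions. We determine what happens when that effort succeeds. For the standard isotropic priors on a $d$-dimensional cube, with lengthscale $1\ll\ell\ll\sqrt d$, we find the sharp trade-off between the accuracy of the sampler, the number of evaluations, and the true value of the selected point. The best attainable value decreases as the sampler approaches exactness. Exact TS earns a fraction of the optimum equal to the $R^2$ of regression on uniformly random points, and no other way of collecting the data lets it earn more. For the squared exponential kernel this fraction jumps from 0 to 1 when $\log n\sim(d/6\ell^2)\log\ell$. Before the jump, exact TS finds only values of size $o(\sqrt d)$, while a gradient-guided candidate policy averages $\Omega(\sqrt d)$ after $O(d)$ evaluations.

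## 1 INTRODUCTION

Many methods for high-dimensional Bayesian optimization (BO) choose their queries by Thompson sampling (TS): they draw a function from a Gaussian process (GP) posterior and evaluate the objective where the draw is largest (Eriksson et al., 2019). This inner maximization is hard, and a growing literature aims to solve it better (Wilson et al., 2020; Sweet, 2024; Adebiyi et al., 2024). Fan and Pleiss (2026) introduce Adaptive Candidate Thompson Sampling (ACTS), which first draws the gradient of the sample and then places candidates in the orthant that it points to. They observe higher sample maxima and better optimization, and they hypothesize that the first causes the second.

This raises a basic question. How does the accuracy with which the *sample* is maximized affect the value of the *objective*? Existing regret bounds cannot say. They are upper bounds for the exact sampler, and they are vacuous at moderate budgets in high dimensions.

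We answer the question sharply for all samplers close to exact. Let $\kappa=d/(12\ell^2)$ be large, so that the cube is many lengthscales wide. A sampler that gives up a fraction $z/\log\kappa$ of the sample maximum can confine itself to a fraction $e^{-zd}$ of the domain. We prove that the best use of this freedom is to run TS in a centered ball, and we compute the resulting reward. The upper bound holds for every sampler of that accuracy and every adaptively collected data set.

The effect is large. For the Matérn-5/2 kernel, there is a budget at which exact TS earns 7.5% of the optimum in the limit. At the same budget, a sampler that gives up a vanishing fraction of the sample maximum earns 96%.

We also show that ACTS, with a fixed incumbent and trust region, needs only $O(d)$ evaluations to reach values of order $\sqrt d$. For the squared exponential kernel, exact TS needs superpolynomially many. So adaptive candidates provably help, but the benefit does not continue as the sampler becomes exact.

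## 2 BACKGROUND

We maximize $F\sim\mathcal{GP}(0,k)$ over $\mathcal X=[-\frac12,\frac12]^d$ from observations $y_t=F(x_t)+\sigma\epsilon_t$ with standard normal $\epsilon_t$. Given the data $\mathcal D_n$, the posterior has mean $\mu_n$ and covariance $k_n$. We call $q_n(x)=1-k_n(x,x)$ the *explained variance* at $x$.

**Isotropic Priors.** We consider kernels
$$k(x,x')=\int_0^\infty \exp\!\big(-s\|x-x'\|^2/2\ell^2\big)\,\nu(ds),\tag{1}$$
where $\nu$ is a probability measure. The squared exponential (SE) kernel has $\nu=\delta_1$. Matérn kernels have an inverse gamma $\nu$, and rational quadratic kernels have a gamma $\nu$. Four scales appear throughout:
$$\kappa=\frac{d}{12\ell^2},\qquad \Lambda=\kappa\log\ell^2,\qquad m=\sqrt{d\log\kappa},\qquad \Delta=\frac dm=\frac m{\log\kappa}.$$
We let $d\to\infty$ with $\ell\to\infty$ and $\kappa\to\infty$. Then $\max F=(1+o(1))m$ in probability (Lemmas 4 and 6).

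**Approximate Thompson Sampling.** A sampler draws $f\sim p(f\mid\mathcal D_n)$ and returns a point. We call $x$ *$z$-accurate* for $f$ if
$$f(x)\ge\max_{\mathcal X}f-z\Delta .$$
Exact TS has $z=0$. For every fixed $z$, a $z$-accurate point attains a $1-o(1)$ fraction of the sample maximum.

**Reduced Search Spaces.** Let $\mathcal X_w=\{x\in\mathcal X:\|x\|^2\le wd/12\}$. By Cramér's theorem, $\operatorname{vol}\mathcal X_w=e^{-(z(w)+o(1))d}$, where
$$z(w)=\sup_{\theta\ge0}\Big\{-\frac{\theta w}{12}-\log Z_\theta\Big\},\qquad Z_\theta=\int_{-1/2}^{1/2}e^{-\theta t^2}dt .\tag{2}$$
This function is continuous. It decreases strictly from $\infty$ to $0$ on $(0,1]$ and vanishes for $w\ge1$.

**Other Analyses of Thompson Sampling.** Bayesian regret bounds for exact TS scale with the maximal information gain (Russo and Van Roy, 2014; Takeno and Iwazaki, 2026). Hvarfner et al. (2024) and Tang and Paulson (2026) use this quantity to diagnose the difficulty of high-dimensional BO, but it gives no lower bound for a particular algorithm.

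The idea that TS wastes effort by aiming at the exact optimum appears in Russo and Van Roy (2022). Bakhtiari et al. (2025) construct a prior on convex functions for which TS fails in high dimensions, and Wycoff (2026) describes a related pathology for linear surrogates.

The closest exact result is due to Singhvi et al. (2026). For linear bandits with a fixed number of fresh random arms per round, they show that the reward of TS is proportional to the explained variance. Lemma 2 is a GP counterpart of that identity. In their model, no policy can change the explained variance to leading order. On a cube a policy can place its points anywhere, and controlling this is our main task.

Sharp learning curves for high-dimensional kernel regression are known for random designs (Ghorbani et al., 2021). To our knowledge, neither the threshold for exact GP-TS nor its dependence on accuracy has been determined before.

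## 3 THE PRICE OF ACCURACY

**Intuition.** A sample path behaves like $e^{m^2/2}$ independent peaks, as in the random energy model (Derrida, 1981). Restricting it to a fraction $e^{-zd}$ of the cube lowers its maximum by $z\Delta$. A $z$-accurate sampler must therefore range over a set of at least that volume.

Eq. 1 writes $F$ as a sum of independent components indexed by $s$. On $\mathcal X_w$, component $s$ is described by polynomial features of degree about $sw\kappa$, and there are about $e^{sw\Lambda}$ of these. We show that no set of the same volume is easier to learn. A budget $n=e^{a\Lambda}$ thus reveals the components with $s<a/w$. The rest of the sample's height comes from posterior noise and earns nothing.

**Theorem 1 (Informal).** *Let $n=e^{a\Lambda}$ and $w\in(0,1]$, with $\nu(\{a/w\})=0$. Over all ways of collecting $n$ observations and all samplers of accuracy $z(w)+o(1)$, the best asymptotic value of the next query is*
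$$\frac{F(x_{n+1})}{\max F}\;\longrightarrow\;\nu\big((0,a/w]\big).$$
*It is attained by running TS on $\mathcal X_w$.*

The formal statement and proof are in Appendix A. The theorem says that if exact TS needs $n$ evaluations to reach a given fraction of the optimum, the best $z(w)$-accurate sampler needs $n^{w+o(1)}$.

For Matérn-5/2, $\nu((0,a])=\Pr(\chi_5^2\ge5/a)$. At $a=1/2$, exact TS earns $0.075$. The choice $w=0.1$, which has $z(w)\approx0.97$, earns $0.963$.

**Exact Thompson Sampling.** Let $R_n^2=\mathbb E\,q_n(x)$ when the $n$ design points and the test point $x$ are independent and uniform on $\mathcal X$.

**Corollary 2.** *Under assumptions A1–A3 of Appendix A, exact TS has the following properties. Limits of random quantities are in probability.*

1. *If $\log n/\Lambda\to a>0$ and $\nu(\{a\})=0$, then $F(x_{n+1})/\max F$ and $R_n^2$ both converge to $\nu((0,a])$.*
2. *For the SE kernel, fixed $a<1$ and $n\le e^{a\Lambda}$, we have $\max_{t\le n}F(x_t)=o(\sqrt d)$.*

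Part 2 also covers dimension-scaled lengthscales $\ell=\lambda\sqrt d$. For every $\varepsilon>0$, every sufficiently small fixed $\lambda$, and all large $d$, with probability at least $1-\varepsilon$ the first $d^{(1-\varepsilon)/(12\lambda^2)}$ queries all have value below $\varepsilon\sqrt d$. Otherwise, a diagonal sequence with $\lambda\to0$ would contradict the corollary.

## 4 ADAPTIVE CANDIDATES

We analyze ACTS with the incumbent held at $0$ and the trust region held at $[-\ell/\sqrt d,\ell/\sqrt d]^d$. Each round of this *anchored ACTS* has three steps.

1. Draw $\nabla f(0)$ from the posterior.
2. Draw $M$ uniform candidates from the orthant of the trust region that has the signs of $\nabla f(0)$.
3. Extend the sample $f$ to these candidates and query the best one.

**Theorem 3.** *Let $\bar s=\int s\,d\nu<\infty$, $\ell\le\sqrt d/2$ and $\sigma>0$. For all $d$, $M$ and $n$, anchored ACTS satisfies*
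$$\frac1n\sum_{t=1}^n\mathbb EF(x_t)\ \ge\ c_\nu\sqrt d-d\sqrt{\frac{1+\sigma^2}{n}\log\Big(1+\frac n{d\sigma^2}\Big)}-\sqrt{2\log M},$$
*where $c_\nu=(2\pi\bar s)^{-1/2}\int se^{-s/2}d\nu$. For the SE kernel, $c_\nu>0.24$.*

The proof is in Appendix B. For the SE kernel with $\log M=o(d)$, we can now compare three samplers.

| Sampler | Value on the sample | Value on the objective |
|---|---|---|
| $M$ candidates independent of data and sample | at most $\sqrt{2\log M}$ | at most $\sqrt{2\log M}$, at every budget |
| Anchored ACTS | at least $0.24\sqrt d$ | at least $0.2\sqrt d$, after $O(d)$ evaluations |
| Exact TS | $(1+o(1))\sqrt{d\log\kappa}$ | $o(\sqrt d)$, for $e^{(1-\varepsilon)\Lambda}$ evaluations |

The first two rows are in expectation, and the first is the usual bound on a maximum of $M$ Gaussians. Since $\Lambda/\log d\to\infty$, the gap between the last two budgets is superpolynomial.

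## 5 DISCUSSION

Shrinking the search space is often presented as a way to make the inner maximization cheaper. Theorem 1 shows that it would be needed even if that maximization were free. Better data cannot repair the exact sampler either, because the upper bound holds for every design, including designs that already contain good points.

**Limitations and Extensions.** Theorem 1 is asymptotic and assumes a correctly specified prior with known hyperparameters. It needs $\kappa$ to be large, so it does not address long lengthscales, and the scale $1/\log\kappa$ suggests slow convergence. It does not contradict the experiments of Fan and Pleiss (2026), whose samplers need not be close to exact. Theorem 3 treats a fixed incumbent, and the value it guarantees is smaller than the optimum by a factor of order $\sqrt{\log\kappa}$. The exact trade-off at fixed $\kappa$, and a rate for ACTS with a moving incumbent, are not settled here.

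## References

- Adebiyi, Do, Zhang (2024). Optimizing posterior samples for Bayesian optimization via rootfinding. arXiv:2410.22322.
- Adler, Taylor (2007). *Random Fields and Geometry.* Springer.
- Bakhtiari, Lattimore, Szepesvári (2025). Thompson sampling for bandit convex optimisation. COLT.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Ehrhard (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Eriksson, Pearce, Gardner, Turner, Poloczek (2019). Scalable global optimization via local Bayesian optimization. NeurIPS.
- Fan, Pleiss (2026). Adaptive candidate point Thompson sampling for high-dimensional Bayesian optimization. AISTATS; arXiv:2604.08891.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Hvarfner, Hellsten, Nardi (2024). Vanilla Bayesian optimization performs great in high dimensions. ICML.
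- King (2002). Maximal $p$-norms of entanglement breaking channels. arXiv:quant-ph/0212057.
- Nicola, Tilli (2021). The Faber–Krahn inequality for the short-time Fourier transform. arXiv:2106.03423.
- Polyanskiy, Samorodnitsky (2016). Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. arXiv:1606.07491.
- Russo, Van Roy (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.* 39.
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR* 17.
- Russo, Van Roy (2022). Satisficing in time-sensitive bandit learning. *Math. Oper. Res.* 47.
- Singhvi, Zou, Bhattacharjee (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.
- Sweet (2024). Fast, precise Thompson sampling for Bayesian optimization. arXiv:2411.17071.
- Takeno, Iwazaki (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
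- Tang, Paulson (2026). Rethinking trust region Bayesian optimization in high dimensions. arXiv:2604.22967.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wilson, Borovitskiy, Terenin, Mostowsky, Deisenroth (2020). Efficiently sampling functions from Gaussian process posteriors. ICML.
- Wycoff (2026). Acquisition for spherical-linear Bayesian optimization on the cube. arXiv:2610.32628.

## A THE ACCURACY–REWARD TRADE-OFF

An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cd}$ for all large $d$. Constants $c,C>0$ and thresholds on $d$ may depend on the fixed parameters, but not on the policy or on $n$.

**Theorem 1.** *Assume the following.*

- **A1.** *The kernel is given by Eq. 1 for a fixed probability measure $\nu$ on $(0,\infty)$, with $\bar s=\int s\,d\nu<\infty$ and $\int s^{-b}d\nu<\infty$ for some $b>0$.*
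- **A2.** *$\ell\to\infty$ and $\kappa\to\infty$ as $d\to\infty$.*
- **A3.** *$F\sim\mathcal{GP}(0,k)$, the noise level $\sigma\ge0$ is fixed, and each query is a measurable function of the past data and independent randomness.*

*Fix $a>0$ and $w\in(0,1]$, and let $v=\nu((0,a/w])$.*

*(i) For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Take any policy, any $n\le e^{a\Lambda}$, and $f\sim p(f\mid\mathcal D_n)$. Then w.o.p. every $(z(w)+\varepsilon')$-accurate point $x$ for $f$ satisfies*
$$q_n(x)\le v+\varepsilon,\qquad \mu_n(x)\le(v+\varepsilon)m .$$
*For the SE kernel with $a<w$, these points also satisfy $|\mu_n(x)|\le e^{-c\kappa}\sqrt d$.*

*(ii) Suppose $\nu(\{a/w\})=0$. Run TS, maximizing each sample over $\mathcal X_w$; when $w=1$, the whole cube may be used instead. For every $\varepsilon'>0$, each query is $(z(w)+\varepsilon')$-accurate w.o.p. If $\log n/\Lambda\to a$, then $F(x_{n+1})/m\to v$ in probability.*

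A1 covers the SE kernel, rational quadratic kernels, and Matérn kernels of smoothness above 1. Given the data and the selected point $x$, the value $F(x)$ is normal with mean $\mu_n(x)$ and variance at most 1. So (i) bounds the true reward.

The proof uses seven lemmas. Lemmas 1 and 2 reduce reward to explained variance. Lemma 3 bounds the volume on which any design explains the fine components of $F$. Lemmas 4–6 locate maxima to precision $o(\Delta)$. Lemma 7 shows that a policy cannot steer the explained region toward the highest peaks. We use Dudley's inequality (Vershynin, 2018, Section 8.1), Gaussian isoperimetry and Gaussian interpolation (Adler and Taylor, 2007, Chapter 2) in their standard forms.

**Features.** For $\xi\in\mathbb R^d$, let $e(\xi)=e^{-\|\xi\|^2/2}\big(\xi^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}$. This is a unit vector in the space $\mathfrak F$ of square-summable sequences, and it is a tensor product over coordinates. It satisfies $\langle e(\xi),e(\xi')\rangle=e^{-\|\xi-\xi'\|^2/2}$.

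Let $\Pi_K$ project onto the indices $|\alpha|\le K$. Its rank is $\binom{d+K}K$, and
$$\|(I-\Pi_K)e(\xi)\|^2=\Pr\big(\mathrm{Poisson}(\|\xi\|^2)>K\big),\qquad \log\tbinom{d+K}{K}\le(c+o(1))\Lambda\ \text{ for }K=\lceil c\kappa\rceil.\tag{3}$$

Put $\phi_s(x)=e(\sqrt s\,x/\ell)$ and $\phi(x)=(\phi_s(x))_s\in L^2(\nu;\mathfrak F)$. Then $F(x)=\langle G,\phi(x)\rangle$ for a Gaussian white noise $G$, and $\|\phi(x)-\phi(x')\|\le\sqrt{\bar s}\,\|x-x'\|/\ell$. We work with continuous versions of all fields and write $P_V$ for the projection onto $V$.

The posterior covariance of $G$ starts at $\Sigma_0=I$ and evolves as
$$\Sigma_t=\Sigma_{t-1}-\psi_t\psi_t^\top,\qquad \psi_t=\frac{\Sigma_{t-1}\phi(x_t)}{\sqrt{k_{t-1}(x_t,x_t)+\sigma^2}},\tag{4}$$
with $0/0=0$. Hence $q_n(x)=\langle\phi(x),(I-\Sigma_n)\phi(x)\rangle$. Also $\mu_n(x)=\sum_{t\le n}g_t\langle\psi_t,\phi(x)\rangle$, where $g_t$ is standard normal given the past and $x_t$.

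### A.1 Reward and Explained Variance

Let $T$ be a random operator with $\|T\|\le2$. We say that a continuous random field $Z$ is *controlled by $T$* if, for all finite collections of points $x_i$ and reals $\theta_i$,
$$\mathbb E\exp\Big(\sum_i\theta_iZ(x_i)-\tfrac12\Big\|T\sum_i\theta_i\phi(x_i)\Big\|^2\Big)\le1 .$$

**Lemma 1.** *Let $Z$ be controlled by $T$.*

*(a) For fixed $\varepsilon>0$, with probability at least $1-e^{-cm^2}$ we have $|Z(x)|\le(\|T\phi(x)\|+\varepsilon)m$ for all $x$.*

*(b) Let $\zeta\le1$ be deterministic with $\log(1/\zeta)=O(\kappa)$. With probability at least $1-e^{-\kappa d}$ we have $|Z(x)|\le C\zeta\kappa\sqrt d$ whenever $\|T\phi(x)\|\le2\zeta$.*

*Proof.* Let $\gamma\in(0,1]$ and $y\ge\sqrt d$. For fixed $x$ and $r>0$, Markov's inequality gives
$$\Pr\big(|Z(x)|>ry,\ \|T\phi(x)\|\le r\big)\le2e^{-y^2/2}.$$
Sum this over $r=\gamma,2\gamma,\dots,\lceil2/\gamma\rceil\gamma$. It follows that $|Z(x)|\le(\|T\phi(x)\|+\gamma)y$ except with probability $6\gamma^{-1}e^{-y^2/2}$.

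Tile $\mathcal X$ by $\lceil\sqrt{12\kappa}/\gamma\rceil^d$ cubes of diameter at most $\gamma\ell$, and apply this bound at their centers. On each cube, $\|T\phi\|$ varies by at most $C\gamma$. The increments of $Z$ are sub-Gaussian with scale $C\|x-x'\|/\ell$. By Dudley's inequality, $Z$ therefore varies by at most $C\gamma y$ on a given cube, except with probability $2e^{-y^2/2}$. Thus $|Z|\le(\|T\phi\|+C\gamma)y$ everywhere, except with probability
$$\exp\big(m^2/2+(d+1)\log(1/\gamma)+O(d)-y^2/2\big).$$
For (a), take $\gamma$ to be a small constant and $y=(1+\gamma)m$. For (b), take $\gamma=\zeta$ and $y=\kappa\sqrt d$. ∎

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. For every policy and every $n$, w.o.p. all $x$ with $F(x)\ge(1-\varepsilon^2)m$ satisfy $|\mu_n(x)-q_n(x)m|\le3\varepsilon m$.*

*Proof.* Let $\alpha=\pm\varepsilon$ and write $F+\alpha\mu_n=(F-\mu_n)+(1+\alpha)\mu_n$. Given the data, the first term is centered Gaussian with covariance $k_n$. The second is a martingale with conditionally Gaussian increments. So the field is controlled by $T=(\Sigma_n+(1+\alpha)^2(I-\Sigma_n))^{1/2}$, and
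$$\|T\phi(x)\|=\sqrt{1+(2\alpha+\alpha^2)q_n(x)}\le1+\alpha q_n(x)+\varepsilon^2/2 .$$
Lemma 1(a) with tolerance $\varepsilon^2$ gives $\alpha(\mu_n(x)-q_n(x)m)\le\frac52\varepsilon^2m$ at the stated points. Now use both signs of $\alpha$. ∎

### A.2 The Volume That a Design Can Explain

Let $L=\log\kappa$ and $\eta=1/\lceil L\rceil$. Tile $\mathcal X$ by $\eta^{-d}=e^{o(m^2)}$ closed cubes of side $\eta$, called *blocks*.

Fix $0<s_1<s_2$. Let $\phi_H$ be the part of $\phi$ with $s\in[s_1,s_2]$, and let $\phi_O=\phi-\phi_H$. This splits $F$ into independent fields $F_H+F_O$, where $F_O$ has variance $v_O=1-\nu([s_1,s_2])$. Let $P_t$ project onto the span of $\phi_H(x_1),\dots,\phi_H(x_t)$. We have $0\preceq I-\Sigma_n\preceq I$, and the range of $I-\Sigma_n$ lies in the span of the $\phi(x_t)$. Therefore
$$q_n(x)\le v_O+\|P_n\phi_H(x)\|^2.\tag{5}$$

Given $\zeta>0$, call a block *seen* if it contains a point with $\|P_n\phi_H(x)\|>\zeta$. The next lemma says that, on the exponential scale, the seen blocks occupy no more volume than the ball $\mathcal X_{a/s_1}$. It is an asymptotic high-rank relative of the Faber–Krahn inequality of Nicola and Tilli (2021). Hypercontractivity has been used for bounds of this type on the Boolean cube (Polyanskiy and Samorodnitsky, 2016).

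**Lemma 3.** *Fix $0<y<z(a/s_1)$. There is $c_0>0$ such that the following holds with $\zeta=2e^{-c_0\kappa}$ for large $d$. For any $n\le e^{a\Lambda}$ points, at most a fraction $e^{-yd}$ of the blocks are seen.*

*Proof.* Choose $y'\in(y,z(a/s_1))$, and then $\theta>0$ with $\theta a/(12s_1)+\log Z_\theta<-y'$. Next choose $\beta>0$ small, $a'>a$ close to $a$, and $c_0\in(0,s_2]$ small, so that
$$\frac{\theta(\beta a'+4c_0)}{12s_1(1-e^{-\beta})}+\log Z_\theta<-y'.\tag{6}$$
In Steps 1–3 we fix $s\in[s_1,s_2]$. All estimates are uniform in $s$.

*Step 1: one coordinate.* Let $\Gamma$ be the set of $1/\eta$ interval midpoints, with the uniform probability measure. Thus $\Gamma^d$ is the set of block centers. Define
$$p=1+\frac\beta{\log(\ell^2/s)},\qquad r=\frac{\theta p\,\ell^2}{s(1-e^{-\beta})(1-s/\ell^2)},\qquad r'=\frac r{r-1}.$$
Let $\varphi$ be the one-dimensional version of $\phi_s$. For a probability density $\pi$ on $\Gamma$, put $R_\pi=\mathbb E[\pi(t)\varphi(t)\varphi(t)^\top]$. This matrix has trace 1. Write its top eigenvalue as $1-\lambda$.

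Testing against $\varphi(0)$ gives $\lambda\le s/\ell^2$. For $t,t'$ independent with density $\pi$,
$$1-2\lambda\le\operatorname{tr}R_\pi^2=\mathbb Ee^{-s(t-t')^2/\ell^2}\le1-2(1-s/\ell^2)\frac s{\ell^2}\operatorname{Var}_\pi(t).$$
The remaining eigenvalues sum to $\lambda$, and each is at most $s/\ell^2$. Hence
$$\operatorname{tr}R_\pi^p\le1-\lambda+\lambda(s/\ell^2)^{p-1}=1-(1-e^{-\beta})\lambda .$$
For the Schatten norm, these two displays give $r\log\|R_\pi\|_p\le-\theta\operatorname{Var}_\pi(t)$.

Jensen's inequality gives $r\log\|\pi\|_{r'}\ge\mathbb E[\pi\log\pi]$. Let $\bar t$ be the mean of $\pi$. The Gibbs variational principle gives
$$-\theta\operatorname{Var}_\pi(t)-\mathbb E[\pi\log\pi]\le\log\mathbb E_{t\in\Gamma}\,e^{-\theta(t-\bar t)^2}\le\log Z_\theta+\theta\eta .$$
The last step compares the average with its integral, which is largest at $\bar t=0$. By homogeneity, every $\pi\ge0$ therefore satisfies
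$$\|R_\pi\|_p\le C_*\|\pi\|_{r'},\qquad\text{where }\ r\log C_*=\log Z_\theta+\theta\eta .\tag{7}$$

*Step 2: tensorization.* Positive semidefinite matrices satisfy
$$\Big\|\sum_jR_j\otimes B_j\Big\|_p\le\Big\|\sum_j\|B_j\|_pR_j\Big\|_p .\tag{8}$$
The argument is due to King (2002). Normalize so that $\|B_j\|_p=1$, and let $R$ be the block row $(R_1^{1/2},R_2^{1/2},\dots)$. Apply the Lieb–Thirring inequality $\operatorname{tr}(DBD^\top)^p\le\operatorname{tr}((D^\top D)^pB^p)$ with $D=R\otimes I$ and $B=\operatorname{diag}(I\otimes B_j)$. The right side equals $\sum_j\operatorname{tr}[(R^\top R)^p]_{jj}=\operatorname{tr}(RR^\top)^p$, which proves Eq. 8.

For $\pi\ge0$ on $\Gamma^d$, put $R_\pi=\mathbb E[\pi(x)\phi_s(x)\phi_s(x)^\top]$. Then $R_\pi=\mathbb E_t[\varphi(t)\varphi(t)^\top\otimes R_{\pi(t,\cdot)}]$. Induction on $d$ with Eqs. 7 and 8 gives $\|R_\pi\|_p\le C_*^d\|\pi\|_{r'}$.

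Let $W\subset\mathfrak F$ have dimension at most $e^{a'\Lambda}$. Suppose a fraction $\alpha>0$ of the centers satisfy $\|P_W\phi_s(x)\|\ge e^{-2c_0\kappa}$. Take $\pi$ to be their indicator divided by $\alpha$. Hölder's inequality gives
$$e^{-4c_0\kappa}\le\operatorname{tr}(P_WR_\pi)\le e^{a'\Lambda(1-1/p)}\,C_*^d\,\alpha^{-1/r}.$$
Here $\Lambda(1-1/p)\sim\beta\kappa$ and $r\kappa\sim\theta d/(12s(1-e^{-\beta}))$. Taking logarithms and using Eq. 6, we get $\alpha\le e^{-y'd}$.

*Step 3: from centers to blocks.* Let $V_s$ be the span of the $\phi_s(x_t)$, and let $K=\lceil30s_2\kappa\rceil$. On $\mathcal X$ we have $\|\sqrt s\,x/\ell\|^2\le3s_2\kappa$. Eq. 3 then gives $\|(I-\Pi_K)\phi_s(x)\|\le e^{-15s_2\kappa}$.

Identify a vector $\psi$ in the range of $\Pi_K$ with the polynomial $\sum_\alpha\psi_\alpha\xi^\alpha/\sqrt{\alpha!}$. Then $\sum_i\|\partial_i\psi\|^2\le K\|\psi\|^2$, so $u\cdot\partial$ has norm at most $\|u\|\sqrt K$ on this range. Taylor's formula reads
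$$\langle\psi,e(\xi+u)\rangle=e^{-u\cdot\xi-\|u\|^2/2}\,\langle e^{u\cdot\partial}\psi,e(\xi)\rangle .\tag{9}$$
Let $J=\lceil(a'-a)\kappa/2\rceil$ and $W=\operatorname{span}\{\partial^\alpha\Pi_K\psi:\psi\in V_s,\ |\alpha|\le J\}$. By Eq. 3, $\dim W\le e^{a'\Lambda}$.

Let $x'$ lie in the block with center $x$. Put $\xi=\sqrt s\,x/\ell$ and $u=\sqrt s\,(x'-x)/\ell$, so that $\|u\|=O(\eta\sqrt\kappa)$. The prefactor in Eq. 9 is then $e^{o(\kappa)}$, and $\|u\cdot\partial\|=o(\kappa)$.

For a unit vector $\psi\in V_s$, truncate the series for $e^{u\cdot\partial}\Pi_K\psi$ at order $J$. The truncation lies in $W$ and has norm at most $e^{o(\kappa)}$. The remainder has norm at most $e^{o(\kappa)}(o(\kappa)/J)^J$, which is eventually below $e^{-C\kappa}$ for every $C$. Maximizing over $\psi$ gives
$$\|P_{V_s}\phi_s(x')\|\le e^{o(\kappa)}\|P_W\phi_s(x)\|+2e^{-15s_2\kappa}.$$
Call a block *$s$-seen* if $\|P_{V_s}\phi_s\|\ge e^{-c_0\kappa}$ somewhere on it. The center of such a block is counted in Step 2. So at most a fraction $e^{-y'd}$ of the blocks are $s$-seen.

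*Step 4: averaging over $s$.* The range of $P_n$ consists of vectors whose $s$-component lies in $V_s$. Hence
$$\|P_n\phi_H(x)\|^2\le\int_{[s_1,s_2]}\|P_{V_s}\phi_s(x)\|^2\,\nu(ds).$$
A seen block is therefore $s$-seen for a set of $s$ of measure at least $e^{-2c_0\kappa}$. By Fubini's theorem, the seen fraction is at most $e^{2c_0\kappa-y'd}$. This is at most $e^{-yd}$ because $\kappa=o(d)$. ∎

### A.3 Maxima of the Prior

Choose $h\sim\ell e^{\sqrt L}/\sqrt d$ so that $\eta/h$ is an integer. A *cell* is an axis-aligned closed cube of side $h$. Every block is tiled by cells, and $\mathcal X$ is tiled by $N=h^{-d}=e^{(1/2+o(1))m^2}$ of them. By stationarity, $Q(u)=\Pr(\max_{\mathcal C}F>u)$ is the same for every cell $\mathcal C$.

**Lemma 4.** *There is $u_*=(1+o(1))m$ such that $NQ(u_*-y\Delta)=e^{(y+o(1))d}$ for every fixed $y\in\mathbb R$.*

*Proof.* Dudley's inequality gives $\mathbb E\max_{\mathcal C}F=O(\sqrt d\,L^{1/4})=o(m)$. So a median $u_0$ of this maximum is $o(m)$.

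Let $g(u)=\Phi^{-1}(1-Q(u))$, where $\Phi$ is the standard normal distribution function. Ehrhard's (1983) inequality, applied to the convex sets $\{\max_{\mathcal C}F\le u\}$, says that $g$ is concave. For $u\ge u_0$ we have $u-u_0\le g(u)\le u$. The lower bound is Gaussian isoperimetry, and the upper bound comes from a single point of $\mathcal C$. By concavity, the one-sided derivatives of $g$ at $u>u_0$ lie in $[1,u/(u-u_0)]$.

Define $u_*$ by $NQ(u_*)=1$. Then $g(u_*)\sim m$, so $u_*\sim m$. The normal hazard rate at $g$ is asymptotic to $g$. Thus $\log Q$ has slope $-(1+o(1))m$ within $O(\Delta)$ of $u_*$. Since $m\Delta=d$, the claim follows. ∎

Call two cells *far* if their distance is at least $\ell e^{\sqrt L}/L^2$. A1 gives $k(x,x')\le C(\|x-x'\|/\ell)^{-2b}$. For large $d$, covariances between far cells are therefore at most $\rho=L^{-5}$. The next lemma, a Slepian-type comparison, lets us treat such cells as independent.

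**Lemma 5.** *Take at most $N$ pairwise far cells $\mathcal C_i$. Let $Z$ be a continuous centered Gaussian field with covariance at most $k$ pointwise. Let $Z'$ have the law of $Z$ on each cell but be independent across cells. Let $Y$ be a continuous field independent of both. For $\omega\in(0,1]$, put*
$$S(Z,u)=\sum_i\min\Big\{\omega,\ \Pr\big(\max_{\mathcal C_i}(Z+Y)>u\mid Z\big)\Big\}.$$
*If $\delta$ is a fixed positive multiple of $\Delta$, then for large $d$, all $u$ and all $A\ge0$,*
$$\mathbb E(S(Z,u)-A)_+\le\mathbb E(S(Z',u-\delta)-A)_++e^{-m^2},$$
$$\mathbb E(1-S(Z,u))_+\le\mathbb E(1-S(Z',u+\delta))_++e^{-m^2}.$$

*Proof.* Take fresh standard normals $g$ and $g_i$. On $\mathcal C_i$, set $Z_0=Z+\sqrt\rho\,g_i$ and $Z_1=Z'+\sqrt\rho\,g$. These fields have the same covariances within cells, and $Z_1$ has the larger covariances across cells.

Let $\Psi$ be smooth and convex. Let $\omega_i$ be a smooth increasing function, bounded with bounded derivatives, of finitely many values on $\mathcal C_i$. The mixed derivatives of $\Psi(\sum_i\omega_i)$ across cells are $\Psi''\,\partial\omega_i\,\partial\omega_j\ge0$. By Gaussian interpolation, its expectation is at least as large under $Z_1$ as under $Z_0$.

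Each summand of $S$ is a bounded pointwise limit of such $\omega_i$: use a countable dense subset of the cell and smooth the indicator and the cap. Smoothing $\Psi$ as well, we get $\mathbb E\Psi(S(Z_0,u'))\le\mathbb E\Psi(S(Z_1,u'))$ for every level $u'$ and for both $\Psi(y)=(y-A)_+$ and $\Psi(y)=(1-y)_+$.

Use $u'=u-\delta/2$ for the first function and $u'=u+\delta/2$ for the second. If all the added shifts are at most $\delta/2$ in absolute value, monotonicity gives the claims. The opposite event has probability at most $2(N+1)e^{-\delta^2/8\rho}\le e^{-cdL^4}$, and on it $\Psi\le N$. ∎

**Lemma 6.** *Fix $w,\varepsilon>0$. Then w.o.p.*
$$|\max_{\mathcal X}F-u_*|\le\varepsilon\Delta\qquad\text{and}\qquad\max_{\mathcal X_w}F\ge u_*-(z(w)+\varepsilon)\Delta .$$
*If $w>1$, then w.o.p. every global maximizer lies in $\mathcal X_w$.*

*Proof.* Tile $\mathcal X$ by cubes of side $h'$ with $h'/h\in[1+1/L,1+2/L]$, and place a cell at the center of each. Since $h'\to0$ and $z$ is continuous, at least $Ne^{-(z(w)+o(1))d}$ of these cells lie in $\mathcal X_w$.

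Two cells whose indices differ by $j\in\mathbb Z^d$ are at distance at least $h\|j\|/L$. They are therefore far unless $\|j\|^2<d/L$, and there are only $e^{o(d)}$ such $j$. Greedy selection gives at least $Ne^{-(z(w)+o(1))d}$ pairwise far cells in $\mathcal X_w$.

Apply the second inequality of Lemma 5 with $Z=F$, $Y=0$, $\omega=1$, $u=u_*-(z(w)+\varepsilon)\Delta$ and $\delta=\varepsilon\Delta/2$. By Lemma 4, the probability that no cell exceeds $u$ is at most $\exp(-e^{\varepsilon d/3})+e^{-m^2}$. This proves both lower bounds, since $z(1)=0$.

The upper bound follows from Lemma 4 and a union bound over the $N$ cells tiling $\mathcal X$. If $w>1$, Hoeffding's inequality shows that at most $Ne^{-cd}$ of these cells meet $\mathcal X\setminus\mathcal X_w$. The same union bound puts their maximum below $u_*-c\Delta/2$ w.o.p., which gives the last claim. ∎

### A.4 Adaptive Designs

A policy chooses the seen blocks after observing values of $F$. We show that, to our precision, these blocks contain no higher peaks than a fixed set of the same volume.

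**Lemma 7.** *Suppose $v_O<1$, and let $y$ and $\zeta$ be as in Lemma 3. For every $\varepsilon>0$, every policy and every $n\le e^{a\Lambda}$, w.o.p. $F\le u_*-(y-\varepsilon)\Delta$ on all seen blocks.*

*Proof.* Write $u=u_*-(y-\varepsilon)\Delta$ and $\delta=\varepsilon\Delta/4$.

*Step 1: stop just before a block is seen.* Let $\mathcal G_t$ be generated by all of $F_O$, all observation noises, all of the policy's randomness, and $F_H(x_1),\dots,F_H(x_t)$. Then $x_t$ and $P_t$ are $\mathcal G_{t-1}$-measurable. Let $e_t$ be the Gram–Schmidt vectors of the $\phi_H(x_t)$, with $e_t=0$ when there is no new direction. Given $\mathcal G_t$, the field
$$F_H-\sum_{i\le t}\langle G,e_i\rangle\langle e_i,\phi_H\rangle$$
is centered Gaussian with covariance $\langle\phi_H(x),(I-P_t)\phi_H(x')\rangle$.

For a block $B$, let $\tau$ be the largest $t\le n$ such that $\|P_t\phi_H\|\le\zeta$ throughout $B$. We have $\{\tau\ge t\}\in\mathcal G_{t-1}$, so $\tau$ is a stopping time. The block is seen exactly when $\tau<n$, and this event lies in $\mathcal G_\tau$. With fresh standard normals $g_t'$, define
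$$Z_B(x)=\sum_{t\le\tau}\big(\langle G,e_t\rangle-g'_t\big)\langle e_t,\phi_H(x)\rangle .$$
Given $\mathcal G_\tau$, the field $F_H-Z_B$ has the prior law of $F_H$, because the observed coordinates have been replaced by fresh ones.

The field $Z_B$ is a stopped martingale with conditionally Gaussian increments, so it is controlled by $\sqrt2P_\tau$. Lemma 1(b) and a union bound show that w.o.p. $\max_B|Z_B|\le C\zeta\kappa\sqrt d\le\delta$ for every $B$.

Fix $\gamma\in(\sqrt{v_O},1)$. By Lemma 1(a), the event $\Omega=\{\max F_O\le\gamma m\}\in\mathcal G_0$ holds w.o.p. We have $u\sim m$ and $\mathbb E\max_{\mathcal C}F_H=o(m)$. So on $\Omega$, Gaussian concentration gives, for every cell,
$$\Pr\big(\max_{\mathcal C}F>u-\delta\mid F_O\big)\le\omega:=e^{-cm^2}.$$
Let $S_B$ be the sum of these conditional probabilities over the cells tiling $B$, with each term capped at $\omega$. Conditioning on $\mathcal G_\tau$ separately for each block, we obtain
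$$\Pr(F>u\text{ somewhere on a seen block})\le\mathbb E\sum_B\mathbf 1\{B\text{ seen}\}\,S_B+e^{-cd}.\tag{10}$$

*Step 2: $F_O$ does not favor any block.* Let $A=2\eta^dNQ(u-2\delta)$. Cells whose indices differ by $j$ are at distance at least $h(\|j\|-\sqrt d)$, so they are far when $\|j\|\ge2\sqrt d$. There are $e^{O(d)}$ shorter integer vectors. Greedy coloring therefore splits the $\eta^dN$ cells of $B$ into $e^{O(d)}$ classes of pairwise far cells.

For a class of $r$ cells, put $A_r=2rQ(u-2\delta)$. These numbers sum to $A$ over the classes. Apply Lemma 5 with $Z=F_O$ and $Y=F_H$ at level $u-\delta$. The comparison sum $S'=S(Z',u-2\delta)$ has independent terms in $[0,\omega]$ and mean at most $A_r/2$. Its variance is thus at most $\omega A_r/2$. The inequality $(x-t)_+\le x^2/4t$ for $t>0$ gives $\mathbb E(S'-A_r)_+\le\omega$. Summing over classes and blocks,
$$\sum_B\mathbb E(S_B-A)_+\le\eta^{-d}e^{O(d)}(\omega+e^{-m^2})\le e^{-c'm^2}.$$

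By Lemma 3, at most $e^{-yd}\eta^{-d}$ blocks are seen. Since $S_B\le A+(S_B-A)_+$, the expectation in Eq. 10 is at most
$$2e^{-yd}NQ(u-2\delta)+e^{-c'm^2}.$$
By Lemma 4, this is $e^{-(\varepsilon/2-o(1))d}$. ∎

### A.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1(i).* The pairs $(f,\mathcal D_n)$ and $(F,\mathcal D_n)$ have the same law, so we may work with $F$. We may also assume $\varepsilon<1$. By Lemmas 4 and 6, accurate points have value $(1-o(1))m$ w.o.p. By Lemma 2, it then suffices to show $q_n\le v+\varepsilon/2$ at these points.

This is trivial if $v+\varepsilon/2\ge1$. Otherwise, choose $s_2>s_1>a/w$ with $v_O\le v+\varepsilon/4$. Since $a/s_1<w\le1$, we can choose $y$ with $z(w)<y<z(a/s_1)$. Put $\varepsilon'=(y-z(w))/4$.

By Lemma 6, every $(z(w)+\varepsilon')$-accurate point has value at least $u_*-(z(w)+2\varepsilon')\Delta$. By Lemma 7, the values on seen blocks are at most $u_*-(z(w)+3\varepsilon')\Delta$. So w.o.p. no accurate point lies in a seen block, and Eq. 5 gives $q_n(x)\le v_O+\zeta^2\le v+\varepsilon/2$.

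For the SE kernel with $a<w$, we have $v_O=0$. The field $\mu_n$ is controlled by $(I-\Sigma_n)^{1/2}$. Lemma 1(b) then gives $|\mu_n(x)|\le C\zeta\kappa\sqrt d\le e^{-c\kappa}\sqrt d$. ∎

*Proof of Theorem 1(ii).* Each sample has the prior as its marginal law, so the accuracy claim follows from Lemma 6. Part (i), applied with a slightly larger $a$, gives $q_n(x_{n+1})\le v+o(1)$ in probability. It remains to prove a matching lower bound.

Fix $s_0<a/w$, and choose $w_1>w$ and $c$ with $s_0w_1<c<a$. Let $v_0=\nu((0,s_0])$ and $K=\lceil c\kappa\rceil$. Split $(0,s_0]$ into $\lceil\kappa\rceil$ intervals, on each of which $\sqrt s$ varies by $O(1/\kappa)$. Let $U\subset L^2(\nu;\mathfrak F)$ consist of the functions that vanish for $s>s_0$, are constant on each interval, and take values in the range of $\Pi_K$. By Eq. 3, $\dim U\le e^{(c+o(1))\Lambda}=o(n)$.

For $x\in\mathcal X_{w_1}$, the vector $\phi_s(x)$ varies by $O(\kappa^{-1/2})$ on each interval. The Poisson mean in Eq. 3 is at most $s_0w_1\kappa$, so the tail there is $o(1)$. Hence $\|P_U\phi(x)\|^2=v_0-o(1)$ uniformly on $\mathcal X_{w_1}$. Each $x_t$ lies in this set w.o.p., either by construction or by Lemma 6.

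Since $0\preceq I-\Sigma_{t-1}\preceq I$, Eq. 4 gives
$$\sqrt{q_{t-1}(x_t)}\ge\|P_U(I-\Sigma_{t-1})\phi(x_t)\|\ge\|P_U\phi(x_t)\|-\sqrt{1+\sigma^2}\,\|P_U\psi_t\| .$$
Moreover, $\sum_{t\le n}\|P_U\psi_t\|^2=\operatorname{tr}(P_U(I-\Sigma_n))\le\dim U$. By Cauchy–Schwarz,
$$\frac1n\sum_{t\le n}\mathbb E\sqrt{q_{t-1}(x_t)}\ge\sqrt{v_0}-o(1).\tag{11}$$

Let $x^*$ maximize $F$ over the sampler's search space, with the same measurable rule for ties. The pair $(x_t,\mathcal D_{t-1})$ has the law of $(x^*,\mathcal D_{t-1})$, and $q_t(x^*)$ is nondecreasing in $t$. So the terms of Eq. 11 are nondecreasing, and $\mathbb E\sqrt{q_n(x_{n+1})}\ge\sqrt{v_0}-o(1)$.

Let $s_0\uparrow a/w$, so that $v_0\to v$. Together with the upper bound and $q_n\le1$, this gives $q_n(x_{n+1})\to v$ in probability. Lemma 2, applied to $f$, gives $\mu_n(x_{n+1})/m\to v$. Finally, $F(x_{n+1})-\mu_n(x_{n+1})$ is centered with variance at most 1. ∎

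*Proof of Corollary 2.* The limit of the reward is Theorem 1(ii) with $w=1$.

For the upper bound on $R_n^2$, take $s_2>s_1>a$. By Lemma 3, a uniform test point lies in a seen block with probability $o(1)$. Eq. 5 gives $R_n^2\le v_O+o(1)$. Now let $s_1\downarrow a$ and $s_2\to\infty$.

For the lower bound, Eq. 11 holds for the uniform design with $w=1$, because $\operatorname{vol}\mathcal X_{w_1}\to1$. Its terms are again nondecreasing, with an independent uniform point in place of $x^*$. Jensen's inequality gives $R_n^2\ge v_0-o(1)$, and we let $s_0\uparrow a$.

For part 2, note that $\Lambda=o(d)$. A union bound over the rounds in Theorem 1(i) gives $|\mu_{t-1}(x_t)|\le e^{-c\kappa}\sqrt d$ for all $t\le n$ w.o.p. A Gaussian union bound gives $\max_{t\le n}|F(x_t)-\mu_{t-1}(x_t)|\le2\sqrt\Lambda$ with probability tending to 1. Both bounds are $o(\sqrt d)$. ∎

## B REWARD OF ANCHORED ACTS

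We bound the value of the selected candidate on the sample, and then the amount by which the sample overstates it. The second step adapts the information-ratio argument of Russo and Van Roy (2016), counting only information about the gradient.

*Proof of Theorem 3.* Let $\Theta=\ell\nabla F(0)/\sqrt{\bar s}\sim\mathcal N(0,I_d)$, where the gradient is taken in mean square. Differentiating Eq. 1 gives
$$\mathbb E[F(x)\mid\Theta]=\frac{\langle x,\Theta\rangle}{\ell\sqrt{\bar s}}\int se^{-s\|x\|^2/2\ell^2}\nu(ds).$$
In round $t$, the sample $f$ and its normalized gradient $\Theta_f$ have the prior as their joint marginal law. The first candidate $\tilde x$ depends only on $\Theta_f$ and independent randomness. It satisfies $\|\tilde x\|\le\ell$, $\langle\tilde x,\Theta_f\rangle\ge0$ and $\mathbb E\langle\tilde x,\Theta_f\rangle=\ell\sqrt{d/2\pi}$. Therefore
$$\mathbb Ef(x_t)\ge\mathbb Ef(\tilde x)\ge c_\nu\sqrt d.\tag{12}$$

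Given $\mathcal D_{t-1}$, let $\bar\Theta$ and $A_{t-1}$ be the mean and covariance of $\Theta$, and let $b(x)=\operatorname{Cov}(\Theta,F(x)\mid\mathcal D_{t-1})$. Then
$$f(x)-\mu_{t-1}(x)=b(x)^\top A_{t-1}^{-1}(\Theta_f-\bar\Theta)+R(x).$$
Given the data, $R$ is centered Gaussian with variance at most 1. It is independent of $\Theta_f$, and hence of the candidates. Thus $\mathbb ER(x_t)\le\sqrt{2\log M}$.

Put $\iota_t=b(x_t)^\top A_{t-1}^{-1}b(x_t)$. By Cauchy–Schwarz, the first term has expectation at most $\sqrt{d\,\mathbb E\iota_t}$ at $x=x_t$. Since $\mathbb EF(x_t)=\mathbb E\mu_{t-1}(x_t)$, Eq. 12 gives
$$\mathbb EF(x_t)\ge c_\nu\sqrt d-\sqrt{d\,\mathbb E\iota_t}-\sqrt{2\log M}.\tag{13}$$

The covariance update is $A_t=A_{t-1}-b(x_t)b(x_t)^\top/(k_{t-1}(x_t,x_t)+\sigma^2)$. Hence $\log\det A_{t-1}-\log\det A_t\ge\iota_t/(1+\sigma^2)$.

The matrix $A_n$ is the compression of $\Sigma_n$ to the span of the $\partial_i\phi(0)$. By the Schur complement formula, $A_n^{-1}$ is dominated by the compression of $\Sigma_n^{-1}=I+\sigma^{-2}\sum_t\phi(x_t)\phi(x_t)^\top$. That compression has trace at most $d+n/\sigma^2$. Since $A_0=I_d$,
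$$\sum_{t\le n}\iota_t\le(1+\sigma^2)\log\det A_n^{-1}\le(1+\sigma^2)\,d\log\Big(1+\frac n{d\sigma^2}\Big).$$
Averaging Eq. 13 over $t$ and applying Jensen's inequality completes the proof. ∎
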